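\documentclass[letterpaper,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}

\title{Poisson Matrix Completion via Randomized Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the error bound of Cao and Xie for completing a $d_1$-by-$d_2$ matrix from Poisson counts by constrained maximum likelihood. Every feasible matrix is written as the mean of a random matrix from a fixed finite set, and Markov's inequality is applied to each member of that set. The proof needs no symmetrization, no contraction principle, no bound on the norm of a random matrix, and no bound on the largest count. It also gives a stronger theorem. The logarithmic factors disappear for every sample size, the dependence on the range of the intensities improves, and the failure probability drops to $e^{-(d_1+d_2)}$. We include a direct proof of the accompanying lower bound. Together the two bounds show that the logarithmic gap, which Cao and Xie conjectured to be inherent, can be closed.
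\end{abstract}

\section{Introduction}

Photon counts, traffic volumes and similar data are often modeled as Poisson variables whose intensities form a nearly low-rank matrix $M$. When only some entries are recorded, a natural estimator maximizes the likelihood over a nuclear norm ball intersected with a box. The main theorem of Cao and Xie \cite[Theorem 2]{CX} bounds the squared error per entry of this estimator by $\mathcal{O}(\log(d_1d_2)[r(d_1+d_2)/m]^{1/2})$. Here $r$ plays the role of the rank and $m\ge(d_1+d_2)\log(d_1d_2)$ is the expected number of observations. For smaller $m$ their bound has a further factor.

The proof in \cite{CX} follows the analysis of one-bit matrix completion \cite{DPBW}. Symmetrization and the contraction principle \cite{LT} reduce the deviations of the likelihood to the spectral norm of a sparse random matrix. The moments of this norm are taken from \cite{DPBW}, where they rest on Seginer's theorem \cite{Seginer}, and a separate estimate handles the largest Poisson count. Lafond \cite{Lafond} treats exponential families, with a different parametrization and sampling model, also through empirical processes and matrix concentration. For exactly low-rank matrices and other estimators, rates without a multiplicative logarithm were obtained by Klopp \cite{Klopp}, by Liu and Weng \cite{LW}, and in the Poisson case by McRae and Davenport \cite{MD}. Those results rely on sharp spectral norm inequalities such as that of \cite{BvH}, and they do not cover the estimator of \cite{CX}.

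In this paper we prove the theorem without this machinery. At a fixed candidate matrix the Poisson likelihood is easy to control, since the square root of the likelihood ratio has an explicit mean. To reduce to finitely many candidates, we round each feasible matrix at random and without bias, so that the loss in likelihood is governed by the variance of the rounding. The remaining difficulty is that the estimator depends on the sample, so this variance might concentrate on the observed entries. Our main observation is that the variances are dominated by a rank-one matrix, which one short integer vector describes. We make this vector part of the candidate. A single union bound then controls the Poisson noise, the sampling and the rounding error together.

Several ingredients come from earlier work. Combining the Hellinger affinity with a union bound is classical \cite{BC}, and Soni et al.\ \cite{Soni} use this approach in matrix completion for estimators restricted to a discrete set. Passing from discrete to continuous parameters by unbiased randomization is the method of Barron, Huang, Li and Luo \cite{BHLL} and of Chatterjee and Barron \cite{CB} for $\ell_1$ penalties. Theirs is the closest argument to ours. Averaging independent copies is Maurey's method \cite{Pisier}, and Alon and Klartag \cite{AK} compress inner products by random projection followed by randomized rounding. Our separate treatment of entries with large variance resembles the light and heavy pairs of Kahn and Szemer\'edi \cite{FKS}. What we add is the encoding of the variances (Lemma \ref{lem:round}) and a correction that makes the rounded matrix a valid intensity (Lemma \ref{lem:clip}).

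Section \ref{sec:model} describes the model, Section \ref{sec:bounds} states the bounds, and the appendices contain the proofs. The compressive measurement model and the algorithms of \cite{CX} are not considered here.

We write $\|X\|_*$ and $\|X\|_F$ for the nuclear and Frobenius norms. For $x,y>0$, let
\[
h(x,y)\triangleq(\sqrt{x}-\sqrt{y})^2,\qquad D(x\|y)\triangleq x\log(x/y)-(x-y).
\]
For matrices, let $R(M,X)\triangleq\|M-X\|_F^2$ and, when all entries are positive,
\[
H(M,X)\triangleq\sum_{i,j}h(M_{ij},X_{ij}),\qquad
D(M\|X)\triangleq\frac{1}{d_1d_2}\sum_{i,j}D(M_{ij}\|X_{ij}).
\]
Expectation over the data is denoted by $\E$, and expectation over the auxiliary rounding by $\tE$.

\section{Formulation}\label{sec:model}

Fix $0<\beta\le\alpha$, $r>0$ and $0<m\le d_1d_2$, and set
\[
n\triangleq d_1+d_2,\qquad p\triangleq\frac{m}{d_1d_2},\qquad \rho\triangleq\alpha\sqrt{rd_1d_2}.
\]
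The unknown matrix $M$ belongs to
\[
\cS\triangleq\{X\in\mathbb{R}^{d_1\times d_2}:\ \|X\|_*\le\rho,\ \ \beta\le X_{ij}\le\alpha\ \text{for all } i,j\}.
\]
In the Bernoulli sampling model, each position is placed in a set $\Omega$ independently with probability $p$. The counts $Y_{ij}\sim\mathrm{Poisson}(M_{ij})$ are independent of each other and of $\Omega$, and we see those with $(i,j)\in\Omega$. Up to an additive constant, the log-likelihood of a matrix $X$ with positive entries is
\[
F(X)\triangleq\sum_{(i,j)\in\Omega}(Y_{ij}\log X_{ij}-X_{ij}).
\]
The estimator $\widehat{M}$ is any maximizer of $F$ over $\cS$.

\section{Performance Bounds}\label{sec:bounds}

\subsection{Upper bound}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $M\in\cS$, let $\Omega$ follow the Bernoulli model, and put
\[
\eta\triangleq\alpha\left(\frac{1+\alpha}{\beta}\right)^{1/2}\left(\frac{r(d_1+d_2)}{m}\right)^{1/2}.
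\]
With probability at least $1-e^{-(d_1+d_2)}$, every $X\in\cS$ with $F(X)\ge F(M)$, and in particular $X=\widehat{M}$, satisfies
\[
\frac{H(M,X)}{d_1d_2}\le 3000\,\eta
\qquad\text{and}\qquad
\frac{R(M,X)}{d_1d_2}\le 12000\,\alpha\eta.
\]
\end{theorem}

The proof averages $k$ random rank-one matrices with integer factors. For fixed $\alpha$ and $\beta$, the rounding costs $\mathcal{O}(r/k)$ per entry and the union bound costs $\mathcal{O}(kn/m)$. Balancing the two terms gives the rate.

Theorem \ref{thm:upper} contains Theorem 2 and Corollary 1 of \cite{CX}, which we restate with explicit constants.

\begin{corollary}[The bounds of Cao and Xie]\label{cor:CX}
In the setting of Theorem \ref{thm:upper}, let $C=2$, $C'=1125$, $T=(\alpha-\beta)^2/(8\beta)$ and
\[
B\triangleq\frac{\alpha\sqrt{r}}{\beta}\left(\alpha(e^2-2)+3\log(d_1d_2)\right)\left(\frac{d_1+d_2}{m}\right)^{1/2}.
\]
With probability greater than $1-C/(d_1d_2)$,
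\[
\frac{R(M,\widehat{M})}{d_1d_2}\le C'\,\frac{8\alpha T}{1-e^{-T}}\,B
\qquad\text{and}\qquad
D(M\|\widehat{M})\le 2C'B,
\]
where $T/(1-e^{-T})$ is read as $1$ when $T=0$.
\end{corollary}

\begin{remark}
In \cite{CX} both right-hand sides carry the extra factor $[1+(d_1+d_2)\log(d_1d_2)/m]^{1/2}\ge1$, and the proof requires $C'\ge128(1+\sqrt6)e>1125$. Corollary \ref{cor:CX} therefore gives those statements in full, for every $m$.
\end{remark}

\subsection{Lower bound}

The next result is not used in the proof of Theorem \ref{thm:upper}. For a fixed observation set it is \cite[Theorem 3]{CX}. We give a direct proof that also covers Bernoulli sampling, so that the two bounds can be compared in one model.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\beta\ge1$, $\alpha\ge2\beta$, $r\ge4$ and $\alpha^2r\max\{d_1,d_2\}\ge45$. Suppose that
\[
\epsilon^2\triangleq\min\left\{\frac1{256},\ \frac{\alpha^{3/2}}{512}\left(\frac{r\max\{d_1,d_2\}}{m}\right)^{1/2}\right\}
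\ \ge\ \frac{r\alpha^2}{128\min\{d_1,d_2\}}.
\]
Let $\Omega$ be a fixed set of $m$ positions, or let it follow the Bernoulli model. For every estimator $\widehat{X}$ there is an $M\in\cS$ for which $R(M,\widehat{X})\ge\epsilon^2d_1d_2$ with probability at least $3/4$.
\end{theorem}

\begin{remark}
The error per entry of $\widehat{M}$ never exceeds $\alpha^2$. Hence, under the hypotheses of Theorem \ref{thm:lower}, the upper and lower bounds agree up to a factor that depends only on $\alpha$ and $\beta$. In particular, the logarithmic gap conjectured in the introduction of \cite{CX} does not occur.
\end{remark}

\section{Conclusions}

We have derived the error bound for Poisson matrix completion from an unbiased rounding of the nuclear norm ball and one union bound. The nuclear norm enters through the singular value decomposition, and the Poisson law through its generating function. The same argument shows that constrained maximum likelihood has the optimal order in $r$, $d_1$, $d_2$ and $m$ throughout the range of the lower bound.

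\appendices

\section{Proofs for the upper bound}

\subsection{Proof of Theorem \ref{thm:upper}}

We use three lemmas. The first constructs the finite set, and the other two concern a single entry.

\begin{lemma}[Unbiased rounding]\label{lem:round}
For each integer $k\ge1$ there is a set $\cN$ of at most $e^{8kn}$ pairs $(Z,V)$ of $d_1$-by-$d_2$ matrices, each with $V_{ij}\ge0$ and $\sum_{i,j}V_{ij}\le256\rho^2/k$, that has the following property. Whenever $\|X\|_*\le\rho$, there are a nonrandom $V$ and a random $Z$ with $(Z,V)\in\cN$ and
\[
\tE Z_{ij}=X_{ij},\qquad \tE(Z_{ij}-X_{ij})^2\le V_{ij}\qquad\text{for all } i,j.
\]
\end{lemma}

The entries of $Z$ may be negative or very large, so we clip them and then shift them upward. Let $\pi(z)$ be the point of $[\beta/2,\alpha+\beta/2]$ nearest to $z$, and define
\[
s(v)\triangleq\min\{\alpha,3v/\beta\},\qquad a(z,v)\triangleq\pi(z)+s(v)\in[\beta/2,3\alpha].
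\]

\begin{lemma}[Clipping and shifting]\label{lem:clip}
If $z$ has mean $x\in[\beta,\alpha]$ and variance at most $v$, then
\[
\tE\log a(z,v)\ge\log x\qquad\text{and}\qquad x\le\tE\,a(z,v)\le x+2s(v).
\]
\end{lemma}

\begin{lemma}[One observation]\label{lem:mgf}
Let $\lambda\triangleq1/(3+3\alpha)$, $\mu,a\in(0,3\alpha]$ and $s\in[0,\alpha]$. If $\delta\sim\mathrm{Bernoulli}(p)$ and $y\sim\mathrm{Poisson}(\mu)$ are independent, then
\[
\E\exp\{\lambda\delta[y\log(a/\mu)-(a-\mu)+2s]\}\le\exp\{\lambda p[4s-h(\mu,a)/2]\}.
\]
\end{lemma}

We deduce the theorem first and prove the lemmas afterwards.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Since $(x-y)^2=(\sqrt{x}+\sqrt{y})^2h(x,y)$, every $X\in\cS$ satisfies
\[
4\beta H(M,X)\le R(M,X)\le4\alpha H(M,X).
\]
It therefore suffices to bound $H$. Put $\kappa\triangleq\alpha^2r/(\beta\eta)$, so that $(1+\alpha)n/m=\eta/\kappa$. As $R(M,X)\le\|M-X\|_*^2\le4\rho^2$, we always have $H(M,X)\le\rho^2/\beta=\kappa\eta d_1d_2$. This settles the case $\kappa<1$. Assume $\kappa\ge1$, and take $\cN$ from Lemma \ref{lem:round} with $k=\lceil10\kappa\rceil\le11\kappa$.

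For $(Z,V)\in\cN$, write $A_{ij}=a(Z_{ij},V_{ij})$, $s_{ij}=s(V_{ij})$ and $\bar{s}=\sum_{i,j}s_{ij}$. Multiplying the bound of Lemma \ref{lem:mgf} over the independent entries and applying Markov's inequality, we find that
\begin{equation}\label{eq:union}
F(A)-F(M)+2\sum_{(i,j)\in\Omega}s_{ij}\ \le\ 4p\bar{s}-\frac{p}{2}H(M,A)+\frac{9kn}{\lambda}
\end{equation}
fails with probability at most $e^{-9kn}$. Hence, with probability at least $1-e^{-n}$, it holds for all pairs in $\cN$.

Fix data for which this is so, and let $X\in\cS$ satisfy $F(X)\ge F(M)$. Round $X$ to $(Z,V)$ by Lemma \ref{lem:round}. Inequality \eqref{eq:union} holds for every outcome of the rounding, so we may apply $\tE$ to it. By Lemma \ref{lem:clip} and $Y_{ij}\ge0$, the left side has mean at least $F(X)-F(M)\ge0$. Therefore
\begin{equation}\label{eq:avg}
\tE H(M,A)\le8\bar{s}+54(1+\alpha)kn/p.
\end{equation}

To return from $A$ to $X$, note that $h(\mu,a)=\mu+a-2\sqrt{\mu a}$ is convex in $a$ and that $h(x,y)\le|x-y|$. Using Lemma \ref{lem:clip} again,
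\[
h(M_{ij},X_{ij})\le2h(M_{ij},\tE A_{ij})+2h(\tE A_{ij},X_{ij})\le2\,\tE h(M_{ij},A_{ij})+4s_{ij}.
\]
Summing and inserting \eqref{eq:avg} gives $H(M,X)\le20\bar{s}+108(1+\alpha)kn/p$. Finally, $\bar{s}\le(3/\beta)\sum_{i,j}V_{ij}\le768\rho^2/(\beta k)$, so
\[
\frac{H(M,X)}{d_1d_2}\le15360\,\frac{\alpha^2r}{\beta k}+108\,\frac{(1+\alpha)kn}{m}
=\left(15360\,\frac{\kappa}{k}+108\,\frac{k}{\kappa}\right)\eta\le3000\,\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:round}]
Let $\Lambda\triangleq\{b\in\mathbb{Z}^n:\|b\|_2\le4\sqrt{n}\}$. Each $b\in\Lambda$ has $\|b\|_1\le4n$, so
\[
|\Lambda|\le2^{4n}\sum_{b\in\mathbb{Z}^n}2^{-\|b\|_1}=48^n\le e^{4n}.
\]
Write $\tau=2\rho/n$ and $j'=d_1+j$. Let $\cN$ consist of the pairs
\begin{equation}\label{eq:code}
Z_{ij}=\frac{\tau}{k}\sum_{t=1}^k\xi^{(t)}_i\xi^{(t)}_{j'},\qquad
V_{ij}=\frac{\tau^2}{k}\,b_i^2b_{j'}^2,\qquad
\xi^{(1)},\dots,\xi^{(k)},b\in\Lambda.
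\end{equation}
Then $|\cN|\le e^{4n(k+1)}\le e^{8kn}$ and $\sum_{i,j}V_{ij}\le(\tau^2/k)(\|b\|_2^2/2)^2\le256\rho^2/k$.

Let $X=\sum_l\sigma_lu_lv_l^{\intercal}$ be a singular value decomposition with $\sum_l\sigma_l\le\rho$. Using independent uniform signs $\varepsilon_l$, form
\[
g\triangleq\sum_l\varepsilon_l\sqrt{\sigma_l/\tau}\begin{bmatrix}u_l\\ v_l\end{bmatrix}\in\mathbb{R}^n.
\]
Then $\tau\,\tE g_ig_{j'}=X_{ij}$, and orthogonality gives $\|g\|_2^2=2\sum_l\sigma_l/\tau\le n$ for every choice of signs. Expanding the fourth power of a sum of independent signs shows that $\tE g_i^4\le3(\tE g_i^2)^2$.

Given $g$, round its coordinates independently to adjacent integers $\xi_i$ so that $\tE[\xi_i\mid g]=g_i$. Since $|\xi_i-g_i|\le1$, we have $\xi\in\Lambda$. Since $i\ne j'$, we still have $\tau\,\tE\xi_i\xi_{j'}=X_{ij}$. For $1\le i\le n$, Minkowski's inequality gives
\[
b_i\triangleq\big\lceil(\tE\xi_i^4)^{1/4}\big\rceil\le2(\tE g_i^2)^{1/2}+2,
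\]
so $\|b\|_2\le4\sqrt{n}$ and $b\in\Lambda$. By the Cauchy--Schwarz inequality, $\tE(\xi_i\xi_{j'})^2\le b_i^2b_{j'}^2$. Using this $b$ and $k$ independent copies of $\xi$ in \eqref{eq:code} gives the required mean and variance.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:clip}]
Write $w=\pi(z)$, $s=s(v)$ and $a=w+s$. If $s=\alpha$, then $x\le a\le x+2s$ for every $z$, and we are done. Otherwise $s=3v/\beta$. The clipping interval contains $[x-\beta/2,x+\beta/2]$, so
\[
|w-x|\le|z-x|,\qquad |w-z|\le\max\{|z-x|-\beta/2,\,0\}\le\frac{(z-x)^2}{2\beta}.
\]
Hence $\tE(w-x)^2\le\beta s/3$ and $|\tE w-x|\le s/6$. The latter gives $x\le\tE a\le x+2s$. Next, apply $\log t\ge1-1/t$ at $t=(x+s)/x$ and at $t=a/(x+s)$, and add:
\[
(x+s)\log\frac{a}{x}\ \ge\ s+\frac{(x+s)(w-x)}{a}\ =\ s+(w-x)-\frac{(w-x)^2}{a}.
\]
Since $a\ge\beta/2$, the right side has mean at least $s-s/6-2s/3\ge0$.
\end{proof}

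\begin{proof}[Proof of Lemma \ref{lem:mgf}]
Write $\ell=y\log(a/\mu)-(a-\mu)$ and $h=h(\mu,a)$. The identity $\E t^y=e^{\mu(t-1)}$ gives $\E e^{\ell/2}=e^{-h/2}$. As $2\lambda\le1$, Jensen's inequality yields $\E e^{\lambda\ell}\le e^{-\lambda h}$. The expectation in the lemma is thus at most $1+p(e^{2\lambda s-\lambda h}-1)$. For $u,v\in[0,1]$ we have
\[
e^{u-v}-1\le(e^u-1)+(e^{-v}-1)\le2u-v/2.
\]
Apply this with $u=2\lambda s$ and $v=\lambda h$, which is allowed because $2s\le 3\alpha$ and $h\le3\alpha$. Then use $1+t\le e^t$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:CX}}

\begin{proof}
The claim is vacuous if $d_1d_2=1$. Otherwise
\[
\alpha(e^2-2)+3\log(d_1d_2)\ge4\alpha+2\ge4\sqrt{\alpha(1+\alpha)},
\]
and so $\eta\le\sqrt{\alpha/\beta}\,\eta\le B/4$. Theorem \ref{thm:upper} now gives $R(M,\widehat{M})/(d_1d_2)\le3000\,\alpha B$, outside an event of probability at most $e^{-n}\le1/(d_1d_2)$. Since $T\ge1-e^{-T}$, the first bound follows.

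For $\mu,x\in[\beta,\alpha]$, the inequality $\log t\le2(\sqrt{t}-1)$ gives
\[
D(\mu\|x)\le\big(1+2\sqrt{\mu/x}\big)h(\mu,x)\le3\sqrt{\alpha/\beta}\,h(\mu,x).
\]
Thus, on the same event, $D(M\|\widehat{M})\le9000\sqrt{\alpha/\beta}\,\eta\le2250B$.
\end{proof}

\section{Proof for the lower bound}

We use block matrices as in \cite{DPBW,CX}. A standard change of measure (see, e.g., \cite{CGZ}) takes the place of the packing set and Fano's inequality.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By transposing, assume $d_2\ge d_1$. Set $\gamma=\sqrt{32}\,\epsilon<1$, $q=\lfloor\alpha^2r/(128\epsilon^2)\rfloor$ and $N=qd_2$. The hypotheses and the definition of $\epsilon$ give
\begin{equation}\label{eq:N}
1\le q\le d_1,\qquad N\ge\frac{\alpha^2rd_2}{256\epsilon^2}\ge\max\left\{45,\ \frac{32m\gamma^2}{\alpha}\right\}.
\end{equation}
Split the rows into $q$ groups, each of size at least $d_1/(2q)$. Intersecting groups with columns produces $N$ blocks. For $\theta\in\{0,1\}^N$, let $M_\theta$ equal $\alpha-\gamma\theta_l$ on block $l$. Its entries lie in $[\beta,\alpha]$, and $M_0-M_\theta$ has rank at most $q$. Therefore $\|M_\theta\|_*\le(\alpha+\gamma\sqrt{q})\sqrt{d_1d_2}\le\rho$, and $M_\theta\in\cS$.

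Fix any matrix $X$ and let $\theta$ be uniform. On each block, at least one of the values $\alpha$ and $\alpha-\gamma$ has mean squared distance at least $\gamma^2/4$ from $X$. Mark one such value. The number $K$ of blocks on which $M_\theta$ takes the marked value is $\mathrm{Binomial}(N,1/2)$, and $R(M_\theta,X)\ge4\epsilon^2d_1d_2K/N$. Hoeffding's inequality gives $\mathbb{P}(K\le N/4)\le e^{-N/8}$. So, whatever the estimator returns, at most a fraction $e^{-N/8}$ of the events
\[
G_\theta\triangleq\{R(M_\theta,\widehat{X})<\epsilon^2d_1d_2\}
\]
occur.

Let $\mathbb{P}_\theta$ be the law of the data under $M_\theta$, including any randomness of the estimator, and let $L_\theta=d\mathbb{P}_\theta/d\mathbb{P}_0$. The likelihood ratio of $\mathrm{Poisson}(\alpha-\gamma)$ to $\mathrm{Poisson}(\alpha)$ has second moment $e^{\gamma^2/\alpha}$ under the latter law. Hence $\E_0L_\theta^2$ is at most $e^{m\gamma^2/\alpha}$ for fixed $\Omega$, and at most $[1+p(e^{\gamma^2/\alpha}-1)]^{d_1d_2}$ for Bernoulli sampling. Since $\gamma^2/\alpha\le1$, both are at most $e^{2m\gamma^2/\alpha}$, which is at most $e^{N/16}$ by \eqref{eq:N}. The Cauchy--Schwarz inequality now gives
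\[
2^{-N}\sum_\theta\mathbb{P}_\theta(G_\theta)
=\E_0\Big[2^{-N}\sum_\theta L_\theta\,\mathbb{I}\{G_\theta\}\Big]
\le\big(e^{N/16}e^{-N/8}\big)^{1/2}\le e^{-45/32}<\frac14.
\]
Some $\theta$ therefore has $\mathbb{P}_\theta(G_\theta)<1/4$, and we take $M=M_\theta$.
\end{proof}

\end{document}
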